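# Maximal Gini Covariance in High Dimension and the Parisi Constant, with Applications to Data-Dependent Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the classes of a $K$-sample problem are chosen from the data, as in energy clustering, the relevant statistic is the maximum of the sample Gini covariance over all labelings with class sizes $n_1,\dots,n_K$. We compare it with its population counterpart. For every distribution with a finite mean, in every dimension, their mean absolute difference is at most $CV\sum_k n_k^{-1/2}$, where $V^2$ is the distance variance. An analogous bound holds for every symmetric square integrable kernel.

We then find the sharp constant for two classes of fixed proportions. Here we assume that the sample size $n$ is at most of the order of the dimension $p$, that the distribution satisfies a dimension-free Poincaré inequality, and that its total variance is of order $p$. The sample maximum then exceeds the population maximum by at most $(2\mathsf P+o_P(1))V/\sqrt n$, where $\mathsf P$ is a ground state energy of the Sherrington–Kirkpatrick model. Equality holds when $n=o(p)$. For standard normal data and equal classes, the excess is asymptotically at least $1.5255\,V/\sqrt n$ throughout $n=O(p)$, while numerically $2\mathsf P\approx1.5263$.

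## 1. Introduction

The categorical Gini covariance of Dang *et al.* [6] measures the dependence between a random vector $X\in\mathbb R^p$ and a label $Y$ with $P(Y=k)=p_k$, $k=1,\dots,K$. It is
$$
\mathrm{gCov}(X,Y)=\Delta-\sum_{k=1}^Kp_k\Delta_k,
$$
where $\Delta$ is the mean distance between two independent copies of $X$ and $\Delta_k$ is the same quantity within class $k$. Sang and Dang [23] proved that its $U$-estimator is asymptotically normal in high dimension when $X$ and $Y$ are independent, and they derived a $K$-sample test. Related limit theorems are in [12, 29, 30].

In all of this work the labels are given. In practice they are often computed from the observations. Energy clustering maximizes the between-class Gini variation [10], and a representative training and test split makes it small. Under independence the estimator fluctuates on the scale $V/n$, where $V^2$ is the distance variance. We ask how much Gini covariance can be created by choosing the labels.

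Several lines of research bear on this question. Uniform bounds for clustering in Hilbert spaces [4] scale with the size of the distances, which is typically $\sqrt p$ times larger than $V$. Sampling theorems for dense optimization problems [2, 22] cover general bounded kernels, but the best additive error that we know from them is of order $n^{-1/4}$. Selective inference [11] treats particular clustering algorithms under Gaussian models. A statistical mechanics analysis of maximal cluster scores is given in [15], and the Parisi constant is known to govern extremal cuts of sparse random graphs [7].

When $n$ is comparable to $p$, the dependence among the distances matters. Even for normal data one meets the ground state of the Hopfield model, a nonconvex spin glass. Mourrat [18] obtained one-sided bounds for nonconvex models, and Chen, Issa and Mourrat [5] identified the limit for a class with Ising spins. Variational descriptions and numerical values for Gaussian problems of Hopfield type are developed in [17, 25]. For non-normal data there is a second difficulty. Universality theorems such as [16] require the relevant projections of $X$ to be nearly normal, whereas clustering seeks out the projections that are not.

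Our first objective is a bound that needs no distributional model. Our second is the sharp constant in high dimension. The results have three features.

- **Optimal rate.** For fixed class proportions and any distribution with a finite mean, the sample maximum is within $O(V/\sqrt n)$ of the population maximum.
- **Sharp constant.** For two classes, $n=O(p)$ and distributions satisfying condition A2 below, the worst-case excess is asymptotically $2\mathsf PV/\sqrt n$. The coordinates of $X$ may be dependent, and the classes may be unbalanced.
- **Near equality.** For standard normal data and equal classes, an explicit lower bound is within $0.06\%$ of the numerical value of $2\mathsf P$ at every bounded ratio $n/p$.

Throughout, $C$ is a constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm. The vector $X'$ is an independent copy of $X$.

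Section 2 states the results and their consequence for inference. Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2. Inference of maximal Gini covariance in high dimension

### 2.1 Maximal Gini covariance

Let $X_1,\dots,X_n$ be independent copies of $X$. Fix class sizes $n_k\ge2$ with sum $n$, and put $p_k=n_k/n$. For a labeling $y$ with these class sizes, the estimator of [23] is
$$
\mathrm{gCov}_n(y)=\binom n2^{-1}\sum_{i<j}\|X_i-X_j\|-\sum_kp_k\binom{n_k}2^{-1}\sum_{i<j:\ y_i=y_j=k}\|X_i-X_j\|.
$$
Define
$$
M_n=\max_y\mathrm{gCov}_n(y),\qquad M=\sup_Y\mathrm{gCov}(X,Y),
$$
where the supremum is over all labels $Y$, jointly distributed with $X$, such that $P(Y=k)=p_k$.

### 2.2 Projection representation and a dimension-free bound

Let $W$ be the negative of the double centered distance,
$$
W(x,x')=E\|x-X\|+E\|x'-X\|-\|x-x'\|-\Delta,\qquad V=\|W\|_2 .
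$$
This kernel is nonnegative definite, so $V\le EW(X,X)=\Delta$. For any symmetric kernel $w$, put
$$
Q_n^w(y)=\frac1{n^2}\sum_k\frac1{p_k}\sum_{i\ne j:\ y_i=y_j=k}w(X_i,X_j),\qquad
Q^w(f)=\sum_k\frac{E\{w(X,X')f_k(X)f_k(X')\}}{p_k}.
$$
Here $f$ ranges over functions with $f_k\ge0$, $\sum_kf_k=1$ and $Ef_k(X)=p_k$.

With $f_k(x)=P(Y=k\mid X=x)$, we have $\mathrm{gCov}(X,Y)=Q^W(f)$. Additive terms cancel in $\mathrm{gCov}_n(y)$ for every $y$, so
$$
\mathrm{gCov}_n(y)=\sum_k\frac1{n(n_k-1)}\sum_{i\ne j:\ y_i=y_j=k}W(X_i,X_j)-\frac1{n(n-1)}\sum_{i\ne j}W(X_i,X_j).\tag{2.1}
$$

We use the following conditions. In A2 and A3 the distribution may depend on $n$.

- **A1.** $E\|X\|<\infty$.
- **A2.** For a constant $L$ independent of $n$, we have $\mathrm{Var}\,\varphi(X)\le L\,E\|\nabla\varphi(X)\|^2$ for all smooth $\varphi$, and $\mathrm{tr}\,\mathrm{Cov}(X)\ge p/L$.
- **A3.** $K=2$, the proportion $p_1\in(0,1)$ is fixed, $n\to\infty$ and $n=O(p)$.

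**Remark 2.1.** Condition A2 holds for $X=\Gamma U$ if $U$ has independent log-concave coordinates of unit variance, $\|\Gamma\|$ is bounded and $\|\Gamma\|_F^2$ is of order $p$. This includes the normal and exponential null models simulated in [23]. The Poincaré inequality is also preserved by nonlinear Lipschitz maps.

**Theorem 2.1.** *Under A1, for all $p$, $K$ and $n_1,\dots,n_K\ge2$,*
$$
E|M_n-M|+E\Big|\min_y\mathrm{gCov}_n(y)\Big|\le CV\sum_{k=1}^Kn_k^{-1/2},
$$
*where $C$ is an absolute constant.*

This follows from a sampling theorem that needs neither positive definiteness nor boundedness.

**Theorem 2.2.** *For every symmetric square integrable kernel $w$ on any probability space,*
$$
E\Big|\max_yQ_n^w(y)-\sup_fQ^w(f)\Big|\le C\|w\|_2\sum_{k=1}^Kn_k^{-1/2},
$$
*where $C$ is an absolute constant.*

**Remark 2.2.** Take $-w$ to be the adjacency kernel of a graph. Theorem 2.2 shows that $O(\varepsilon^{-2})$ sampled vertices estimate the maximum bisection density with mean error $\varepsilon$. The bounds for dense cut problems in [2, 22] use at least order $\varepsilon^{-4}$ vertices.

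### 2.3 The sharp constant

For two classes, code the labels by $s_+=\sqrt{p_2/p_1}$ and $s_-=-\sqrt{p_1/p_2}$. Let $\Sigma_n$ be the set of vectors with $n_1$ entries $s_+$ and $n_2$ entries $s_-$. Each $\sigma\in\Sigma_n$ has $\sum_i\sigma_i=0$ and $\|\sigma\|^2=n$. With independent standard normal $g_{ij}$, define
$$
\mathsf P=\mathsf P(p_1)=\lim_{n\to\infty}n^{-3/2}E\max_{\sigma\in\Sigma_n}\sum_{i<j}g_{ij}\sigma_i\sigma_j .
$$
The limit exists by the Parisi formula [20, 27].

By sign symmetry, the maximizer over all of $\{\pm1\}^n$ is balanced up to $O_P(\sqrt n)$ entries. Hence $\mathsf P(1/2)$ is the usual Parisi constant. Its numerical value is $0.76317$ [24]. This value is not used in any proof.

**Theorem 2.3.** *Assume A2 and A3.*

*(i) We have*
$$
M_n\le M+\{2\mathsf P+o_P(1)\}\frac V{\sqrt n}.
$$

*(ii) If also $n=o(p)$, then $\sqrt nM/V\to0$ and $\sqrt nM_n/V\to2\mathsf P$ in probability.*

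Part (ii) shows that the constant in (i) cannot be reduced. When $n$ is comparable to $p$, both terms in (i) have the same order. The next result shows that the bound can still be almost exact.

**Theorem 2.4.** *Let $X\sim\mathcal N_p(0,I)$, and assume A3 with $p_1=1/2$. Then $M=\{2/\pi+o(1)\}V/\sqrt p$ and*
$$
M_n\ge M+\{c_0-o_P(1)\}\frac V{\sqrt n},\qquad c_0=\frac4\pi\int_0^1(1-t^2)^{-1/4}\,dt=1.5255\ldots
$$

The proof of Theorem 2.3(i) has two parts. First we divide the directions into few cells, in each of which all projections of the data share one non-normal component. Then we bound the resulting Gaussian problem by an explicit transformation of the Parisi order parameter. The transformed bound separates into $\mathsf P$ and a population Gini covariance.

### 2.4 Inference with data-dependent classes

Let $V_n^2$ be the unbiased estimator of $V^2$ [26]. The test of [23] refers $\mathrm{gCov}_n/\hat\sigma_0$ to the standard normal law. Under A3, $\hat\sigma_0=\{\sqrt2+o(1)\}V_n/n$.

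**Corollary 2.1.** *Assume A2 and A3, and let $\hat y$ be any data-dependent labeling with the prescribed class sizes. For every $c>2\mathsf P$,*
$$
P\big\{M\ge\mathrm{gCov}_n(\hat y)-cV_n/\sqrt n\big\}\to1 .
$$
*If $n=o(p)$ and $\hat y$ is a maximizer, this probability tends to $0$ for every $c<2\mathsf P$, and $\mathrm{gCov}_n(\hat y)/\hat\sigma_0=\{\sqrt2\,\mathsf P+o_P(1)\}\sqrt n$.*

Thus $2\mathsf PV_n/\sqrt n$ is asymptotically the smallest correction of this form that is valid for all clustering methods. Without a correction, optimally chosen equal classes give a standardized statistic of about $1.079\sqrt n$ when $n=o(p)$.

## 3. Examples

**Example 1.** For standard normal data and equal classes, Theorems 2.3 and 2.4 give the following asymptotic bounds on $\sqrt nM_n/V$. The upper bounds use the numerical value of $\mathsf P$.

| $n/p$ | $1/4$ | $1$ | $4$ |
|---|---|---|---|
| lower bound | 1.8438 | 2.1621 | 2.7987 |
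| upper bound | 1.8447 | 2.1630 | 2.7996 |

**Example 2.** Let $\mathbb G$ be an $n\times p$ standard normal matrix with $p/n\to\alpha\in(0,\infty)$. Lemma 5.5, Section 5.4 and sign symmetry bound the Hopfield ground state:
$$
\alpha+\frac2\pi+c_0\sqrt\alpha-o_P(1)\le\max_{\sigma\in\{\pm1\}^n}\frac{\|\mathbb G^T\sigma\|^2}{n^2}\le\alpha+\frac2\pi+2\mathsf P(\tfrac12)\sqrt\alpha+o_P(1).
$$
At $\alpha=1$ the square root lies between $1.7782$ and $1.7785$. This is close to the value obtained by finite-level lifting in [25].

**Example 3.** Let the coordinates be independent and uniform on $[-\sqrt3,\sqrt3]$, and let $p_1=1/2$. Splitting by the sign of one coordinate and using Lemma 5.1 gives $M\ge\{3/4+o(1)\}V/\sqrt p$. Since $3/4>2/\pi$, the value of $M$ is not determined by the covariance matrix. The bound on $M_n-M$ is nevertheless the same as for normal data.

## 4. Conclusions and future work

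For fixed class proportions, choosing the labels adds at most order $V/\sqrt n$ to the best population Gini covariance, in any dimension. Under A2 and A3, the sharp worst-case constant is $2\mathsf P$. The following questions remain.

- When $n/p$ has a positive limit, we have proved bounds on $M_n$ and have not identified its limit.
- We do not know whether Theorem 2.3(i) holds for $n/p\to\infty$, or for arbitrary kernels.
- For $K\ge3$, a Potts spin glass should replace the Sherrington–Kirkpatrick model. The dependence on $K$ in Theorem 2.1 is not claimed to be optimal.

## 5. Appendix

We use two standard facts about distributions with Poincaré constant $L$.

- **F1** ([13]). Their products have the same constant. Every 1-Lipschitz $\varphi$ satisfies $P(|\varphi-E\varphi|>t)\le Ce^{-t/(C\sqrt L)}$.
- **F2** ([1] and F1). An $N\times q$ matrix with i.i.d. centered rows of this kind has expected squared operator norm at most $CL(N+q)$.

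Gaussian comparison and the Sudakov and dual Sudakov inequalities are in [14]. Below, $\eta$ is an independent standard normal variable, $d_{BL}$ is the bounded Lipschitz distance, and $\Delta$ denotes an increment.

### 5.1 Lemmas

Under A2, translate so that $EX=0$, and put
$$
\tau=2E\|X\|^2,\qquad Z=\Big(X,\ \frac{\|X\|-E\|X\|}{\sqrt2}\Big)\in\mathbb R^{p+1},\qquad\Omega=\mathrm{Cov}(Z),\qquad\nu^2=\mathrm{tr}\,\Omega^2 .
$$
The vector $Z$ is centered and has Poincaré constant at most $2L$. Hence $\|\Omega\|\le2L$, and both $\tau$ and $\nu^2$ are of order $p$. The first lemma is an expansion of the kind used in [9, 29].

**Lemma 5.1.** *Under A2, $W(X,X')=\tau^{-1/2}Z^TZ'+W_2(X,X')$, where $\|W_2\|_2=O(p^{-1/2})$ and the integral operator with kernel $W_2$ has norm $O(p^{-1})$. In particular, $V=\nu/\sqrt\tau+O(p^{-1/2})$.*

*Proof.* Put $a=\|X\|^2-\tau/2$, define $a'$ likewise, and let $s=X^TX'$. By F1, these are $O(\sqrt p)$ in every $L^q$. We have $\|X-X'\|^2=\tau+a+a'-2s$, and $|\sqrt{1+u}-1-u/2+u^2/8|\le C|u|^3$ for $u\ge-1$. Therefore
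$$
W=\frac s{\sqrt\tau}+\frac{aa'}{4\tau^{3/2}}+\frac{[s^2-s(a+a')]^{\circ}}{2\tau^{3/2}}+O_{L^2}(p^{-1}),
$$
where $\circ$ denotes double centering. The variable $a/(2\sqrt\tau)$ differs from the last coordinate of $Z$ by $O_{L^2}(p^{-1/2})$. The third term is $O_{L^2}(p^{-1/2})$.

It remains to bound the operator norm of the third term. That of $[s^2]^\circ$ equals $\sup_{\|A\|_F=1}\mathrm{Var}(X^TAX)\le4L^2$. That of $sa$ is at most $\sqrt L\sup_{\|v\|=1}\|a\,v^TX\|_2=O(\sqrt p)$. ∎

Let $T_j$ be the $j$th cumulant tensor of $Z$. For $j\ge3$, define the seminorm
$$
|v|_j=\sup\{|T_j(v,u_2,\dots,u_j)|:\ \|u_2\|,\dots,\|u_j\|\le1\}.
$$
The next lemma says that non-normality has low complexity, in the spirit of Eldan's gradient complexity [8].

**Lemma 5.2.** *Assume A2. Let $g$ be standard normal in $\mathbb R^{p+1}$ and independent of $Z$.*

*(a) $|v|_j\le C_j\|v\|$ and $E|g|_j\le C_j\sqrt{\log(p+1)}$.*

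*(b) Let $\theta_0,\delta_1,\dots,\delta_k$ be bounded sequences of vectors. Suppose that $\theta_0^T\Omega\delta_l\to0$ and $|\delta_l|_j\to0$ for all $l$ and all $j\ge3$. Then the $d_{BL}$ distance between the laws of $(\theta_0^TZ,(\delta_l^TZ)_l)$ and $(\theta_0^TZ,(\delta_l^T\Omega^{1/2}g)_l)$ tends to zero.*

*Proof.* Let $A_a(z)$ be the $a$th derivative tensor of $e^{t^Tz}/Ee^{t^TZ}$ at $t=0$. For $a\ge1$ we have $EA_a(Z)=0$. For a symmetric tensor $S$ with slices $S_i$, we have $\partial_i\langle S,A_a\rangle=a\langle S_i,A_{a-1}\rangle$. Repeated use of the Poincaré inequality gives $E\langle S,A_a(Z)\rangle^2\le C_a\|S\|_F^2$. Thus $E(A_a\otimes A_b)$ has bounded operator norm as a matrix with $a$ row indices and $b$ column indices.

The generating function of these matrices is $\exp\{\mathcal K(t+u)-\mathcal K(t)-\mathcal K(u)\}$, where $\mathcal K$ is the cumulant generating function. So $E(A_a\otimes A_b)$ is a sum of products of cumulants, over partitions in which every block contains both row and column indices. The one-block term is a flattening of $T_{a+b}$. Up to permutations, the other terms are Kronecker products of flattenings of lower order. By induction, every flattening of $T_j$ with nonempty row and column index sets has norm at most $C_j$. This proves the first bound.

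View $T_j(g,\cdot)=\sum_ig_iB_i$ as a $(p+1)\times(p+1)^{j-2}$ matrix. Its norm dominates $|g|_j$. The matrix Gaussian series inequality [28] bounds its expected norm by
$$
C_j\sqrt{\log(p+1)}\,\max\Big(\Big\|\sum_iB_iB_i^T\Big\|,\Big\|\sum_iB_i^TB_i\Big\|\Big)^{1/2}.
$$
Both quantities in the maximum are squared norms of flattenings of $T_j$. This proves (a).

In (b), all joint cumulants of the two vectors differ by $o(1)$. Both vectors have uniformly exponential tails, so their subsequential limits are determined by their moments. ∎

The following is a form of Lindeberg's replacement method.

**Lemma 5.3.** *Let $\mathcal S_n$ be finite with $\log|\mathcal S_n|=O(n)$. For $i\le n$, let $\xi_i$ be a random function on $\mathcal S_n$ determined by $Z_1,\dots,Z_i$. Let $\xi_1',\dots,\xi_n'$ be random functions independent of each other and of the $Z_i$. Suppose that $E\max_s\sum_i\{\xi_i(s)^2+\xi_i'(s)^2\}=O(n)$ and that, for each $k$,*
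$$
\max_iE\max_{s^1,\dots,s^k}d_{BL}\Big(\mathcal L\big((\xi_i(s^l))_l\mid Z_1,\dots,Z_{i-1}\big),\ \mathcal L\big((\xi_i'(s^l))_l\big)\Big)\to0 .
$$
*Then, for any deterministic function $u$,*
$$
E\max_s\Big\{u(s)+\sum_i\xi_i(s)\Big\}-E\max_s\Big\{u(s)+\sum_i\xi_i'(s)\Big\}=o(n).
$$

*Proof.* Clipping each summand to $[-T,T]$ costs $O(n/T)$. Replacing the maximum by $\beta^{-1}\log\sum_s\exp(\beta\,\cdot)$ costs $O(n/\beta)$.

Now replace $\xi_i$ by $\xi_i'$ in the order $i=n,\dots,1$. Conditionally on the other summands and on $Z_1,\dots,Z_{i-1}$, one step compares the means of $\log\sum_s\pi(s)e^{\beta\xi_i(s)}$ and $\log\sum_s\pi(s)e^{\beta\xi'_i(s)}$ for a fixed probability vector $\pi$. Approximate the logarithm uniformly by a polynomial on $[e^{-\beta T},e^{\beta T}]$. The $k$th power involves only $k$-dimensional marginals, so each step costs $o(1)$, uniformly in $i$. Finally let $T,\beta\to\infty$. ∎

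Put $\phi(x)=\max(s_+x,s_-x)$. For a random variable $\xi$, linear programming duality gives
$$
\Psi(\xi):=\inf_\lambda E\phi(\xi-\lambda)=\sup\{E(f\xi):\ s_-\le f\le s_+,\ Ef=0\}.\tag{5.1}
$$

Let $B$ be Brownian motion, and let $0=q_0<\dots<q_k=1$. Let $m$ and $e$ be positive step functions with values $m_\ell$ and $e_\ell$ on $(q_{\ell-1},q_\ell]$. Define $\mathcal E_mU$ by applying to $U$, for $\ell=k,\dots,1$, the map
$$
U\mapsto m_\ell^{-1}\log E(e^{m_\ell U}\mid B_s,\ s\le q_{\ell-1}).
$$
The stochastic control representation [3] states that
$$
\mathcal E_m\phi\Big(x+\int e\,dB\Big)=\sup_uE\Big\{\phi\Big(x+\int e\,dB+\int me^2u\,ds\Big)-\frac12\int me^2u^2ds\Big\},
$$
where $u$ is adapted. Write $\phi$ as a maximum of linear functions and optimize over $u$ first. This gives the martingale form (compare [19])
$$
\mathcal E_m\phi\Big(x+\int e\,dB\Big)=\sup_N\Big\{E\Big[N_1\Big(x+\int e\,dB\Big)\Big]+\frac12\int_0^1me^2\,EN_s^2\,ds\Big\},\tag{5.2}
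$$
where $N$ ranges over martingales with values in $[s_-,s_+]$. Define
$$
\bar\gamma=\int_0^1s\gamma(s)\,ds,\qquad\mathcal P(\gamma,\lambda)=\sup_N\Big\{E[N_1(B_1-\lambda)]+\frac12\int_0^1\gamma\,EN_s^2\,ds\Big\}-\frac{\bar\gamma}2 .
$$

**Lemma 5.4.** *For each $\varepsilon>0$ there are $\lambda_0$ and a step function $\gamma$ with values $0<\gamma_1<\dots<\gamma_k$ such that*
$$
\mathcal P(\gamma,\lambda_0)\le\mathsf P+\varepsilon,\qquad|\bar\gamma-\mathsf P|\le\varepsilon,\qquad\max_\ell\gamma_\ell\,\Delta q_\ell\le\varepsilon .
$$

*Proof.* Let
$$
F(\beta)=\lim n^{-1}E\log\sum_\sigma\exp\Big(\beta n^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j\Big).
$$
The sum is over $\Sigma_n$ if $p_1\ne1/2$, and over $\{\pm1\}^n$ if $p_1=1/2$. The Parisi formula [20, 27] states that
$$
F(\beta)/\beta=\inf_{\gamma,\lambda}\mathcal P_\beta(\gamma,\lambda),\qquad\mathcal P_\beta(\gamma,\lambda)=\mathcal E_\gamma\phi_\beta(B_1-\lambda)-\bar\gamma/2 .
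$$
Here $\phi_\beta(x)=\beta^{-1}\log(e^{\beta s_+x}+e^{\beta s_-x})$, and $\gamma$ ranges over increasing step functions with values in $(0,\beta)$. If $p_1=1/2$, take $\lambda=0$. Otherwise the identity $\sigma_i^2=1+(s_++s_-)\sigma_i$ identifies the self-overlap constraint of [20] with our constraint on class sizes. Changing $o(n)$ spins does not affect the limit.

Fix $u>0$. Apply Guerra's interpolation [27, Chapter 14] at inverse temperature $\beta/\sqrt u$, with cascade parameters $\gamma_\ell/\beta$ and trial overlaps $uq_\ell$. Its error term is $\frac{\beta^2}{4u}\{(1-u)^2-E(R-uq_\ell)^2\}$, where $R$ is the spin overlap. Hence
$$
F(\beta/\sqrt u)\le\beta\mathcal P_\beta(\gamma,\lambda)+\frac\beta2(1-u)\bar\gamma+\frac{\beta^2(1-u)^2}{4u}.
$$
Pass to the limit along a minimizing sequence on which $\bar\gamma$ converges, and let $u\to1$ from both sides. Since $F$ is convex, it is differentiable at $\beta$, and the limit of $\bar\gamma$ is $F'(\beta)$.

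Also $\beta\mathsf P\le F(\beta)\le\beta\mathsf P+\log2$, so both $F(\beta)/\beta$ and $F'(\beta)$ tend to $\mathsf P$. By (5.2), $\mathcal P\le\mathcal P_\beta$. This gives the first two properties. Both $\mathcal P$ and $\bar\gamma$ are $L^1$-continuous in $\gamma$, so we may refine the partition and perturb the values to obtain the third. ∎

### 5.2 Proofs of Theorems 2.1 and 2.2

**Upper bound.** Let $N=2n$, and let $A$ be the $N\times N$ matrix with entries $w(X_i,X_j)$ and zero diagonal. For $N\times K$ arrays with columns $f_k$ and $g_k$, put
$$
\mathcal B(f,g)=N^{-2}\sum_kp_k^{-1}f_k^TAg_k .
$$
Let $\mathcal F$ be the set of nonnegative arrays with row sums $1$ and column sums $Np_k$, and let $\Gamma_N=\max_{\mathcal F}\mathcal B(f,f)$. Define $\Gamma_n$ in the same way from the first $n$ observations. Then $\max_yQ_n^w(y)\le\Gamma_n$.

Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs, and put $\epsilon_{n+i}=-\epsilon_i$. By exchangeability, we may take the sample defining $\Gamma_n$ to be $\{X_i:\epsilon_i=1\}$. Then $\Gamma_n=\mathcal B(z,z)$ for a nonnegative array $z$ with row sums $1+\epsilon_i$ and column sums $Np_k$. Since $\mathcal B(z,z)-\mathcal B(f,f)=\mathcal B(z-f,z+f)$, the minimax theorem gives
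$$
\Gamma_n-\Gamma_N\le\min_{f\in\mathcal F}\max_{g\in\mathcal F}\mathcal B(z-f,z+g)\le\sup_{u\in\mathcal U}\Big\{\mathcal B(z,u)-\max_{f\in\mathcal F}\mathcal B(f,u)\Big\}.
$$
Here $\mathcal U$ consists of the arrays with entries in $[0,3]$ and column sums at most $2Np_k$. This set does not depend on the signs.

For $u\in\mathcal U$, put $h_k=Au_k/(Np_k)$. Since $\|u_k\|^2\le6Np_k$,
$$
\|h_k\|\le r_k:=\sqrt6\,\|A\|_F(Np_k)^{-1/2}.
$$
Maximizing $\mathcal B(f,u)=N^{-1}\sum_{i,k}f_{ik}h_{ik}$ is a transportation problem. It has an integral solution $i\mapsto k(i)$ and multipliers $\lambda_k$ such that
$$
\psi_i:=\max_k(h_{ik}-\lambda_k)=h_{i,k(i)}-\lambda_{k(i)},\qquad\max_f\mathcal B(f,u)=\frac1N\sum_i\psi_i+\sum_kp_k\lambda_k .
$$

Normalize $\lambda_l=0$ for a largest class $l$. Then $|\lambda_k|\le|h_{ik}-h_{il}|$ for every $i$ in class $k$ if $\lambda_k>0$, and for every $i$ in class $l$ if $\lambda_k<0$. Thus $\sqrt{Np_k}\,|\lambda_k|\le r_k+r_l\le2r_k$.

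Moreover, $\mathcal B(z,u)\le N^{-1}\sum_i(1+\epsilon_i)\psi_i+\sum_kp_k\lambda_k$. As $0\in\mathcal U$,
$$
(\Gamma_n-\Gamma_N)_+\le\frac1N\sup_{u\in\mathcal U}\sum_{i\le n}\epsilon_i\{\psi_i(u)-\psi_{n+i}(u)\}.
$$
For two arrays $u$ and $u'$, the difference $\psi_i-\psi_i'$ lies between the changes of $h_{ik}-\lambda_k$ at $k=k(i)$ and at $k=k'(i)$. Therefore
$$
\|\psi-\psi'\|^2\le2\sum_k\|h_k-h_k'\|^2+4\sum_kNp_k(\lambda_k-\lambda_k')^2 .
$$

Bound the Rademacher average by the Gaussian one and apply the Sudakov–Fernique inequality. With standard normal vectors $g_k$, and conditionally on $A$, the expected supremum is at most
$$
C\sum_k\Big\{E\sup_ug_k^Th_k+\sup_u\sqrt{Np_k}\,|\lambda_k|\Big\}\le C\sum_kr_k .
$$
The last step uses $E\|Ag_k\|\le\|A\|_F$. Since $E\|A\|_F\le N\|w\|_2$,
$$
E(\Gamma_n-\Gamma_{2n})_+\le C\|w\|_2\sum_kn_k^{-1/2}.\tag{5.3}
$$

Next, $\Gamma_{2^jn}\to\sup_fQ^w(f)$ in $L^1$. For a step kernel this follows from the law of large numbers, because the optimum is continuous in the cell frequencies. Replacing $w$ by a step kernel $w'$ changes both sides by at most $K\|w-w'\|_2$ in $L^1$, which gives the general case. Summing (5.3) over $n,2n,4n,\dots$ yields
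$$
E\Big(\max_yQ_n^w-\sup_fQ^w\Big)_+\le C\|w\|_2\sum_kn_k^{-1/2}.\tag{5.4}
$$

**Lower bound.** Given $f$, draw labels $Y_i$ from $f(X_i)$, and let $N_k$ be the class counts. Looking only at these labels, change as few as possible to obtain a labeling $y$ with class sizes $n_k$. The conditional means $w_{ab}=E\{w(X_1,X_2)\mid Y_1=a,Y_2=b\}$ satisfy $|w_{ab}|\le\|w\|_2/\sqrt{p_ap_b}$, and $Q^w(f)=\sum_kp_kw_{kk}$.

If $y_i=y_j=k$, then $|w_{Y_iY_j}-w_{kk}|\le e_i+e_j$, where
$$
e_i=\tfrac32\|w\|_2\,(p_{Y_i}^{-1}+p_{y_i}^{-1})\,1\{Y_i\ne y_i\}.
$$
Consequently,
$$
EQ_n^w(y)\ge Q^w(f)-\|w\|_2\sum_k\frac{1+3E|N_k-n_k|}{n_k}\ge Q^w(f)-4\|w\|_2\sum_kn_k^{-1/2}.
$$
Together with (5.4), this proves Theorem 2.2.

The last term of (2.1) has $L^2$ norm at most $2V/n$. The Cauchy–Schwarz inequality, applied within each class, then gives
$$
E\max_y|\mathrm{gCov}_n(y)-Q_n^W(y)|\le CV\sum_kn_k^{-1}.\tag{5.5}
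$$
Apply Theorem 2.2 to $W$ and to $-W$, and note that $\inf_fQ^W(f)=0$. This proves Theorem 2.1. ∎

### 5.3 Proof of Theorem 2.3

The main step is the following Gaussian inequality.

**Lemma 5.5.** *Fix $\kappa>0$. Let $\mathbb G$ be an $n\times N$ standard normal matrix with $N=O(n)$. Suppose that $0\le\kappa_j\le\kappa$ and $\sum_j\kappa_j^2\le n$. Then, uniformly in $h\in\mathbb R^n$,*
$$
\frac1nE\max_{\sigma\in\Sigma_n}\Big\{h^T\sigma+\frac12\sum_j\kappa_j\Big[\frac{(\mathbb G^T\sigma)_j^2}n-1\Big]\Big\}\le\mathsf P+\sup_{\omega\ge0}\Big\{\Psi(h_I+\omega\eta)-\frac{\omega^2}{2\kappa}\Big\}+o(1),
$$
*where $I$ is uniform on $\{1,\dots,n\}$.*

*Proof.* **Step 1: reduction to a sphere.** Fix $\varepsilon\in(0,\kappa)$. Deleting the terms with $\kappa_j<\varepsilon$ costs at most $C\varepsilon$. Adding independent terms with $\kappa_j=\kappa$ can only increase the left side, by Jensen's inequality. So we may assume that $\kappa_j\ge\varepsilon$ and $\sum_j\kappa_j^2=n+O(1)$.

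The expression in braces on the left is the maximum over $v$ of
$$
h^T\sigma+n^{-1/2}\sigma^T\mathbb Gv-J(v),\qquad J(v)=\frac12\sum_j(v_j^2/\kappa_j+\kappa_j).\tag{5.6}
$$
The maximizer has $\|v\|\le\kappa\|\mathbb G\|$. Discretize the radius and the direction of $v$, and use Gaussian concentration to select one of the finitely many radii. At a further cost $C\varepsilon+o(1)$, we may restrict $v$ to a set of at most $e^{C_\varepsilon n}$ points on a sphere $\|v\|^2=nA$. Here $A>0$ is fixed, and $A\le C$ with $C$ independent of $\varepsilon$.

**Step 2: choice of parameters.** Take $\gamma$, $q_\ell$ and $\lambda_0$ from Lemma 5.4. For $c>0$, define
$$
w_\ell=c\Big(1+\kappa\int_{q_\ell}^1\gamma\Big),\qquad a_0=0,\qquad\Delta a_\ell=w_{\ell-1}w_\ell\,\Delta q_\ell,\qquad m_\ell=\frac{c\gamma_\ell}{w_{\ell-1}w_\ell}.
$$
Choose $c$ so that $a_k=A$. Then $c\le\sqrt A$, the $m_\ell$ are strictly increasing, and
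$$
m_\ell\,\Delta a_\ell=c\gamma_\ell\,\Delta q_\ell=\frac{w_{\ell-1}-w_\ell}\kappa,\qquad\frac1{w_\ell}-\frac1{w_{\ell-1}}=\kappa m_\ell\,\Delta q_\ell .\tag{5.7}
$$

Fix $\beta>m_k$ with $(C_\varepsilon+\log2)/\beta\le\varepsilon$. Let $(\pi_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle cascade with parameters $\zeta_\ell=m_\ell/\beta$, and put $\zeta_0=0$ and $\zeta_{k+1}=1$. Write $\alpha\wedge\alpha'$ for the depth of the last common ancestor.

We use three standard properties [18], [27, Chapter 14]. Let $U_\alpha$ be a Lipschitz function of independent Gaussian variables attached to the root and to the vertices on the path to $\alpha$.

1. The mean of $\beta^{-1}\log\sum_\alpha\pi_\alpha e^{\beta U_\alpha}$ is obtained by applying $m_\ell^{-1}\log E\exp(m_\ell\,\cdot)$ at levels $\ell=k,\dots,1$ and then averaging over the root.
2. Given the root variables, the variance of this logarithm is bounded by a constant depending only on the cascade parameters.
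3. For two samples from the tilted weights, the averaged probability of $\alpha\wedge\alpha'=\ell$ is $\zeta_{\ell+1}-\zeta_\ell$. For a bounded vector function $\varphi_\alpha$ of the same variables, the conditional mean of $\varphi_\alpha^T\varphi_{\alpha'}$ given $\alpha\wedge\alpha'=\ell$ is nonnegative and nondecreasing in $\ell$.

**Step 3: interpolation.** We follow the contact point method of Mourrat [18]. Let $0\le t\le1$ and $0\le b_0\le\dots\le b_k=1-t$. Let $z_\alpha\in\mathbb R^n$ and $y_\alpha\in\mathbb R^N$ be independent centered Gaussian fields. Their coordinates are independent, with covariances $a_{\alpha\wedge\alpha'}$ and $b_{\alpha\wedge\alpha'}$ respectively. Put
$$
\mathcal H=h^T\sigma-J(v)+\sqrt{t/n}\,\sigma^T\mathbb Gv+\sqrt{1-t}\,z_\alpha^T\sigma+y_\alpha^Tv .
$$

For two configurations, let $R=\sigma^T\sigma'/n$ and $\tilde R=v^Tv'/n$. Enumerate the kernels $\{uR+(1-u)\tilde R/A\}^d$, with rational $u\in[0,1]$ and integer $d\ge1$, as $\mathcal C_1,\mathcal C_2,\dots$. Let $\mathsf h_j(\sigma,v)$ be independent centered Gaussian fields with these covariances. With $\varsigma=n^{0.4}$ and $x_j\in[0,2]$, define
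$$
\mathcal Z=\sum_{\alpha,\sigma,v}\pi_\alpha\exp\Big(\beta\mathcal H+\varsigma\sum_{j\le\log n}x_j\mathsf h_j\Big),\qquad\Phi(t,b,x)=\frac{E\log\mathcal Z}{\beta n},
$$
$$
\mathcal L(b)=\frac12\sum_{\ell=1}^km_\ell(a_\ell b_\ell-a_{\ell-1}b_{\ell-1}).
$$
The fields $\mathsf h_j$ change $\Phi$ by $o(1)$, uniformly. Write $\langle\cdot\rangle$ for Gibbs averages. Choose $(t,b,x)$ to maximize
$$
\Phi(t,b,x)-\mathcal L(b)-\varepsilon t-\frac{4\varsigma^2}{\beta n}\sum_j(x_j-1)^2 .\tag{5.8}
$$
We claim that $t=0$ for large $n$.

Gaussian integration by parts gives $0\le\partial_{x_j}E\log\mathcal Z\le2\varsigma^2x_j$, so the maximizer has $x_j\in[1,4/3]$. By maximality, the second difference of $E\log\mathcal Z$ in $x_j$, with step $\delta\le1/2$, is at most $8\varsigma^2\delta^2$. Hence $E\langle(\mathsf h_j-\langle\mathsf h_j\rangle)^2\rangle\le8$.

Property 2 and Gaussian concentration give $\mathrm{Var}(\log\mathcal Z)=O(n)$. Since $\log\mathcal Z$ is convex in $x_j$,
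$$
\varsigma\,E|\langle\mathsf h_j\rangle-E\langle\mathsf h_j\rangle|\le8\varsigma^2\delta+C\sqrt n/\delta .
$$
Taking $\delta=n^{1/4}/\varsigma$ shows that $E\langle|\mathsf h_j-E\langle\mathsf h_j\rangle|\rangle=o(\varsigma)$.

By Gaussian integration by parts, every subsequential limit of the overlap arrays now satisfies the Ghirlanda–Guerra identities
$$
E\{f\,\mathcal C_j(1,r+1)\}=\frac1rEf\;E\mathcal C_j(1,2)+\frac1r\sum_{l=2}^rE\{f\,\mathcal C_j(1,l)\},
$$
for all $j$ and all bounded functions $f$ of the overlaps of $r$ replicas. Panchenko's synchronization theorem [21] states that under these identities $R$ and $\tilde R$ are nondecreasing functions of $R+\tilde R/A$. In the limit, their covariance conditional on any event is therefore nonnegative.

Suppose that $t>0$ along a subsequence. For $\ell<k$, let $r_\ell$ be the mean of $R$ given $\alpha\wedge\alpha'=\ell$, and let $r_k=1$. By property 3, $0\le r_0\le\dots\le r_k$. So the direction $\dot t=-1$, $\dot b=r$ is feasible. By Gaussian integration by parts, the derivative of (5.8) in this direction is
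$$
\varepsilon+\frac\beta2E\big\langle(R-r_{\alpha\wedge\alpha'})(\tilde R-a_{\alpha\wedge\alpha'})\big\rangle .
$$
Each level $\ell<k$ contributes a conditional covariance of $R$ and $\tilde R$. At level $k$ both factors are nonpositive. The derivative is thus at least $\varepsilon-o(1)$, which contradicts maximality.

Hence $t=0$. Compare the value of (5.8) there with its value at $t=1$, $b=0$, $x_j=1$. The expected restricted maximum of (5.6), divided by $n$, is at most
$$
\Phi(0,b,0)-\mathcal L(b)+\varepsilon+o(1)\tag{5.9}
$$
for some $0\le b_0\le\dots\le b_k=1$.

At $t=0$ the variables $\sigma$ and $v$ separate. We replace the sums over them by maxima, at cost $\varepsilon$, and apply property 1 to each part.

**Step 4: the $v$ part.** Define
$$
D_0=1/w_0,\qquad D_\ell=D_{\ell-1}+\kappa m_\ell\,\Delta b_\ell,\qquad\chi_\ell=(1-D_\ell)/\kappa<1/\kappa .
$$
Let $\chi(s)$ equal $\chi_0$ on $[0,b_0]$ and interpolate linearly between the points $(b_\ell,\chi_\ell)$. On the sphere,
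$$
y^Tv-J(v)\le-\frac{nA\chi_k}2+\frac12\sum_j\Big(\frac{\kappa_jy_j^2}{1-\kappa_j\chi_k}-\kappa_j\Big).
$$
For $u>m\delta$,
$$
\frac1m\log E\exp\frac{m(y+\sqrt\delta\,\eta)^2}{2u}=\frac{y^2}{2(u-m\delta)}+\frac1{2m}\log\frac u{u-m\delta}.
$$
Applying this identity at each level, the $j$th summand contributes
$$
\frac{\kappa_j^2}2\int_0^1\frac{\chi(s)}{1-\kappa_j\chi(s)}\,ds\le\frac{\kappa_j^2}2\int_0^1\frac{\chi(s)}{1-\kappa\chi(s)}\,ds .
$$
The last integral is bounded uniformly in $b$. So the $v$ part of $\Phi$, minus $\mathcal L(b)$, is at most $S(b)+o(1)$, where
$$
S(b)=-\frac{A\chi_k}2-\mathcal L(b)+\frac1{2\kappa}\Big\{b_0w_0+\sum_\ell\frac1{\kappa m_\ell}\log\frac{D_\ell}{D_{\ell-1}}-1\Big\}.
$$

The function $S$ is concave. Indeed, $D_0$ is fixed, each $D_\ell$ is affine in $b$, and every $\log D_\ell$ with $\ell\ge1$ has a positive coefficient because the $m_\ell$ increase.

At $b=q$, (5.7) gives $D_\ell=1/w_\ell$. Use $\Delta b_1,\dots,\Delta b_k$ as coordinates, with $b_k=1$. At this point,
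$$
2\frac{\partial S}{\partial\Delta b_\ell}=m_\ell A+\sum_{j<\ell}m_j\Delta a_j-m_\ell a_{\ell-1}+\frac{w_\ell-w_0}\kappa+\sum_{j>\ell}\frac{m_\ell(w_j-w_{j-1})}{\kappa m_j}.
$$
By (5.7), the last two terms equal $-\sum_{j\le\ell}m_j\Delta a_j$ and $-m_\ell(A-a_\ell)$. The derivative therefore vanishes, and $S(b)\le S(q)$.

To evaluate $S(q)$, put $\bar w_\ell=(w_{\ell-1}+w_\ell)/2$ and $\hat w_\ell=\sqrt{w_{\ell-1}w_\ell}$. Summation by parts and (5.7) give
$$
A\chi_k+2\mathcal L(q)=c\bar\gamma+\sum_\ell\frac{\chi_{\ell-1}+\chi_\ell}2\,\Delta a_\ell=c\bar\gamma+\frac1\kappa\sum_\ell(\hat w_\ell^2-\bar w_\ell)\,\Delta q_\ell .
$$
Convexity of $1/x$ gives $(\kappa m_\ell)^{-1}\log(D_\ell/D_{\ell-1})\le\bar w_\ell\,\Delta q_\ell$. Therefore
$$
S(b)\le-\frac{c\bar\gamma}2-\frac1{2\kappa}\sum_\ell(\hat w_\ell^2-2\bar w_\ell+1)\,\Delta q_\ell .\tag{5.10}
$$

**Step 5: the $\sigma$ part.** Since $\sum_i\sigma_i=0$, for every $\lambda$ we have
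$$
(h+z)^T\sigma\le\sum_i\phi(h_i+z_i-\lambda-c\lambda_0).
$$
Apply (5.2) with $e_\ell=\hat w_\ell$, so that $me^2=c\gamma$. Split $\int e\,dB=cB_1+\int(e-c)\,dB$, and put
$$
\omega^2=\sum_\ell(\hat w_\ell-c)^2\,\Delta q_\ell .
$$
Bounding the supremum of a sum by the sum of the suprema, coordinate $i$ contributes at most
$$
c\{\mathcal P(\gamma,\lambda_0)+\bar\gamma/2\}+E\phi(h_i+\omega\eta-\lambda).
$$
Average over $i$, minimize over $\lambda$, and add (5.10). Up to $C\varepsilon+o(1)$, expression (5.9) is at most
$$
c\,\mathcal P(\gamma,\lambda_0)+\Psi(h_I+\omega\eta)-\frac{\omega^2}{2\kappa}+\frac1{2\kappa}\sum_\ell\big\{(1-c)(2\bar w_\ell-1-c)+2c(\bar w_\ell-\hat w_\ell)\big\}\Delta q_\ell .
$$
Now $\sum_\ell\bar w_\ell\Delta q_\ell=c(1+\kappa\bar\gamma)$ and $\bar w_\ell-\hat w_\ell\le c\kappa\varepsilon/2$. So the last term is at most $c(1-c)\bar\gamma+C\varepsilon$. By Lemma 5.4,
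$$
c\,\mathcal P(\gamma,\lambda_0)+c(1-c)\bar\gamma\le(2c-c^2)\mathsf P+C\varepsilon\le\mathsf P+C\varepsilon .
$$
The argument applies along any sequence of vectors $h$, which gives uniformity. Letting $\varepsilon\to0$ completes the proof. ∎

**Reduction to inner products.** Let $\mathbb Z$ be the matrix with rows $Z_i^T$, and put
$$
H_n=\frac1{\nu n^{3/2}}\max_{\sigma\in\Sigma_n}\sum_{i<j}Z_i^TZ_j\,\sigma_i\sigma_j,\qquad\mu_n=\frac{\sqrt n}{2\nu}\sup_f\|E(fZ)\|^2,
$$
with $f$ as in (5.1). Since $Ef^2\le1$, we have $\mu_n=O(\sqrt{n/p})$.

Apply Theorem 2.2 to $\pm W_2$. With Lemma 5.1, it gives
$$
E\max_y|Q_n^{W_2}(y)|=O\{p^{-1}+(np)^{-1/2}\}=o(n^{-1/2}).
$$
Use also (5.5) and the identity $1\{y_i=y_j\}/p_{y_i}=1+\sigma_i\sigma_j$. The term that does not involve the labels is $O_P(1/n)$, so
$$
\frac{\sqrt nM_n}V=\{2+o(1)\}H_n+o_P(1),\qquad\frac{\sqrt nM}V=2\mu_n+o(1).
$$

By F1 and F2, $\mathrm{Var}\,H_n\le CE\|\mathbb Z\|^2/(n\nu^2)=O(1/n)$. Passing to subsequences, it suffices to prove that $EH_n\to\mathsf P$ when $n/p\to0$, and that $EH_n\le\mathsf P+\mu_n+o(1)$ when $n/p$ has a positive limit.

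**Case 1: $n/p\to0$.** Apply Lemma 5.3 on $\Sigma_n$ with
$$
\xi_i(\sigma)=\theta_i(\sigma)^TZ_i,\qquad\theta_i(\sigma)=\frac{\sigma_i}{\nu\sqrt n}\sum_{j<i}\sigma_jZ_j,\qquad\xi_i'(\sigma)=\frac{\sigma_i}{\sqrt n}\sum_{j<i}g_{ji}\sigma_j .
$$
We check its hypotheses in three steps.

First, the strictly lower triangular part of $\mathbb Z\mathbb Z^T$ has expected squared norm $O(np)$. To see this, decompose it dyadically. At scale $s$ it consists of blocks $\mathbb Z_I\mathbb Z_J^T$ with $|I|,|J|\le s$, where all the index sets are disjoint. Condition on the rows in the sets $J$. By F1 and F2, the largest block norm is $O(\sqrt p(\sqrt s+\log n))$ in $L^2$. Summing over the scales proves the claim. This gives the moment hypothesis for $\xi$, and the one for $\xi'$ follows from the usual Gaussian norm bound.

Second, apply the same estimate to $\Omega^{1/2}Z$. The off-diagonal part of $\mathbb Z\Omega\mathbb Z^T$ has norm $O_P(\sqrt{np})=o_P(\nu^2)$. Also $E|Z^T\Omega Z-\nu^2|=O(\sqrt p)$. So the conditional covariances of $\xi_i$ differ from those of $\xi_i'$ by $o_P(1)$, uniformly in $i$ and in the labelings.

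Third, fix $d\ge3$. By Lemma 5.2(a) and Sudakov's inequality, the bounded set $\{T_d(\cdot,u_2,\dots,u_d):\|u_l\|\le1\}$ has an $\varepsilon$-net $\mathcal N$ with $\log|\mathcal N|\le C_d\varepsilon^{-2}\log(p+1)$. By F1,
$$
\max_{i,\sigma}|\theta_i(\sigma)|_d\le\frac{\varepsilon C\|\mathbb Z\|}\nu+\frac C{\nu\sqrt n}\max_{v\in\mathcal N}\sum_j|v^TZ_j|=O_P\Big(\varepsilon+\frac{\sqrt n+\varepsilon^{-2}\log p}{\sqrt p}\Big).
$$
This maximum is therefore $o_P(1)$, while $\max_{i,\sigma}\|\theta_i(\sigma)\|=O_P(1)$. Lemma 5.2(b) with $\theta_0=0$ now gives the remaining hypothesis. Hence $EH_n\to\mathsf P$.

**Case 2: $n/p$ has a positive limit.** Rescale $Z$ by a factor of order one so that $\nu^2=n$. This changes neither $H_n$ nor $\mu_n$. For $\Theta\subset\mathbb R^{p+1}$, let
$$
\Lambda(\Theta)=\sup_{\sigma\in\Sigma_n,\ \theta\in\Theta}\Big\{\frac1n\sum_i\sigma_i\theta^TZ_i-\frac{\|\theta\|^2}2\Big\}.
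$$
By F1 and F2, there is a ball $\Theta_*$ of fixed radius that contains the unrestricted maximizer with probability tending to one. Since $E|\|Z\|^2-\mathrm{tr}\,\Omega|=O(\sqrt n)$,
$$
H_n=\Lambda(\Theta_*)-\frac{\mathrm{tr}\,\Omega}{2n}+o_P(1),\qquad\mu_n=\sup_\theta\Big\{\Psi(\theta^TZ)-\frac{\|\theta\|^2}2\Big\}.\tag{5.11}
$$

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\Omega$. Put $r=\lceil n^{1/4}\rceil$, and let $\Pi$ project onto the first $r$ eigenvectors. Along a subsequence, $\kappa_{r+1}\to\kappa\in(0,\infty)$.

*Choice of a cell.* Let $\hat\theta$ be a maximizer in $\Theta_*$, and fix $\varepsilon$ and $d$. By Lemma 5.2(a), the dual Sudakov inequality and a volume bound, $\Theta_*$ has a partition $\mathcal A_0$ into at most $e^{C_{\varepsilon,d}r}$ cells of diameter at most $\varepsilon$ in the seminorm $\|\Pi v\|+\sum_{j=3}^d|v|_j$.

Given $\mathcal A_l$, let $\bar\theta_l$ be the conditional mean of $\hat\theta$ given its cell. Obtain $\mathcal A_{l+1}$ by cutting each cell into $O(\varepsilon^{-2})$ pieces on which $\theta^T\bar\theta_l$ and $\theta^T\Omega\bar\theta_l$ vary by at most $\varepsilon$. The $\bar\theta_l$ form a bounded martingale, so $E\|\bar\theta_{l+1}-\bar\theta_l\|^2\le\varepsilon^2$ for some $l\le C\varepsilon^{-2}$. Hence some cell $\Theta\in\mathcal A_{l+1}$ has both $P(\hat\theta\in\Theta)\ge e^{-C_{\varepsilon,d}r}$ and $\|\bar\theta_{l+1}-\bar\theta_l\|\le2\varepsilon$.

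Let $\theta_0$ be the value of $\bar\theta_{l+1}$ on $\Theta$. It lies in the closed convex hull of $\Theta$. Let $\varepsilon\to0$ and $d\to\infty$ slowly with $n$. Then $P(\hat\theta\in\Theta)\ge e^{-o(\sqrt n)}$ and, uniformly over $\delta\in\Theta-\theta_0$,
$$
\|\Pi\delta\|\to0,\qquad\delta^T\theta_0\to0,\qquad\delta^T\Omega\theta_0\to0,\qquad|\delta|_j\to0\quad(j\ge3).\tag{5.12}
$$

Both $\Lambda(\Theta_*)$ and $\Lambda(\Theta)$ are $C/\sqrt n$-Lipschitz in the data. By F1, a fixed deviation from the mean has probability at most $Ce^{-c\sqrt n}$. They coincide on $\{\hat\theta\in\Theta\}$, so $E\Lambda(\Theta_*)=E\Lambda(\Theta)+o(1)$.

*Replacement within the cell.* Let $h_i$ be independent copies of $h=\theta_0^TZ$, and let $g_i$ be independent standard normal vectors. By (5.12) and Lemma 5.2(b), we may use Lemma 5.3 to replace $\sigma_i(\theta_0+\delta)^TZ_i$ by $\sigma_i(h_i+\delta^T\Omega^{1/2}g_i)$. The lemma is applied to a net of $\Theta$ of size $e^{O(n)}$. Fact F2 controls the net error and gives the moment hypothesis.

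By (5.12), we may drop $\delta^T\theta_0$ and replace $\delta$ by $(I-\Pi)\delta$. Maximizing over all vectors in the kernel of $\Pi$ gives
$$
E\Lambda(\Theta)\le-\frac{\|\theta_0\|^2}2+\frac1nE\max_\sigma\Big\{\sum_ih_i\sigma_i+\frac1{2n}\sum_{j>r}\kappa_j(\mathbb G^T\sigma)_j^2\Big\}+o(1).
$$
Replace $\kappa_j$ by $\min(\kappa_j,\kappa)$ at cost $o(1)$, and apply Lemma 5.5 conditionally on the $h_i$.

Since $\Psi(\xi+\omega\eta)\le\Psi(\xi)+\omega$, only $\omega\le2\kappa$ matters in the supremum. The functional $\Psi$ is Lipschitz in the Wasserstein-1 distance, so we may replace the empirical law of the $h_i$ by the law of $h$. With (5.11), this gives
$$
EH_n\le\mathsf P+\sup_{0\le\omega\le2\kappa}\Big\{\Psi(h+\omega\eta)-\frac{\omega^2}{2\kappa}-\frac{\|\theta_0\|^2}2\Big\}+o(1).\tag{5.13}
$$

*Comparison with the population.* Let $\Pi'$ project onto the subspace of the range of $\Pi$ that is orthogonal to $\theta_0$ and $\Omega\theta_0$. Its rank is at least $r-2$. By Jensen's inequality,
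$$
E|\Pi'g|_j\le E|g|_j=O(\sqrt{\log n})=o(\sqrt r).
$$
So this subspace contains unit vectors $e=e_n$ with $|e|_j\to0$ for every $j\ge3$. They satisfy $e^T\Omega e\ge\kappa-o(1)$.

Put $\theta=\theta_0+\omega e/\sqrt{e^T\Omega e}$. By Lemma 5.2(b) and the uniform tail bounds,
$$
\Psi(\theta^TZ)=\Psi(h+\omega\eta)+o(1),\qquad\|\theta\|^2\le\|\theta_0\|^2+\omega^2/\kappa+o(1).
$$
By (5.11), the supremum in (5.13) is at most $\mu_n+o(1)$. This completes the proof of Theorem 2.3. ∎

### 5.4 Proof of Theorem 2.4

Here $\Omega=\mathrm{diag}\{I_p,\,1/4+o(1)\}$. By rotation invariance, each unit projection of $Z$ has the law of a linear combination of one coordinate of $X$ and the centered norm. It is therefore asymptotically normal, with variance at most one. Hence $\sup_f\|E(fZ)\|^2\to2/\pi$, and Lemma 5.1 gives the formula for $M$.

Suppose first that $p/n\to\alpha\in(0,\infty)$, and let $\mathbb G$ be the data matrix. We construct a labeling by Gaussian conditioning, in the manner of the incremental algorithms of [17].

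Fix $N$. For independent standard normal $\eta_1,\dots,\eta_N$, let $D_k(\eta_1,\dots,\eta_k)$ be the martingale differences of $\mathrm{sign}(\sum_l\eta_l)$. Direct calculation gives
$$
d_k^2:=ED_k^2=\frac2\pi\Big(\arcsin\frac kN-\arcsin\frac{k-1}N\Big),\qquad E(D_k\eta_l)=\sqrt{\frac2{\pi N}}\,1\{k=l\}.
$$
Start from a fixed unit vector $\theta_1\in\mathbb R^p$. For $k=1,\dots,N$, proceed as follows.

1. Obtain $z_k$ from $\mathbb G\theta_k$ by replacing its components along $v_1,\dots,v_{k-1}$ with new independent standard normal variables.
2. Evaluate $D_k(z_1,\dots,z_k)$ coordinatewise. Orthonormalize this vector against $v_1,\dots,v_{k-1}$ to obtain $v_k$.
3. Orthonormalize $\mathbb G^Tv_k$ against $\theta_1,\dots,\theta_k$ to obtain $\theta_{k+1}$.

At each stage, the part of $\mathbb G$ orthogonal to the directions already examined is conditionally standard normal. So the $z_k$ are independent standard normal vectors, and $v_k^T\mathbb G\theta_{k+1}=\sqrt p\,\{1+o_P(1)\}$. By construction, $v_k^T\mathbb G\theta_l=v_k^Tz_l$ for $l\le k$, and $\mathbb G^Tv_k$ lies in the span of $\theta_1,\dots,\theta_{k+1}$.

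Let $\sigma=\mathrm{sign}(\sum_kz_k)$. The law of large numbers gives $\sigma/\sqrt n=\sum_kd_kv_k+o_P(1)$ in norm, and then
$$
\frac{\mathbb G^T\sigma}n=\sum_{k=1}^N\Big(\sqrt{\frac2{\pi N}}\,\theta_k+\sqrt\alpha\,d_k\,\theta_{k+1}\Big)+o_P(1).
$$
Its squared norm converges in probability to
$$
\frac2\pi+\alpha+2\sqrt{\frac{2\alpha}{\pi N}}\sum_{k<N}d_k ,
$$
which tends to $2/\pi+\alpha+c_0\sqrt\alpha$ as $N\to\infty$. Changing $O_P(\sqrt n)$ signs balances $\sigma$ without affecting this limit.

Since $\|\mathbb Z^T\sigma\|\ge\|\mathbb G^T\sigma\|$ and $n^{-2}\sum_i\|Z_i\|^2\to\alpha$, we obtain
$$
2H_n\ge\frac2{\pi\sqrt\alpha}+c_0-o_P(1)=2\mu_n+c_0-o_P(1).
$$
This is the required bound. Comparing it with Theorem 2.3(i) shows that $c_0\le2\mathsf P$. The remaining case $n=o(p)$ therefore follows from Theorem 2.3(ii). ∎

### 5.5 Proof of Corollary 2.1

It suffices to show that $V_n/V\to1$ in probability. The distance is Lipschitz, so F1 gives $EW^4=O(1)$. By Lemma 5.1, $V$ is of order one. Hence $\{n(n-1)\}^{-1}\sum_{i\ne j}W(X_i,X_j)^2=V^2+o_P(1)$.

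The $U$-centering of [26] is the orthogonal projection that removes additive arrays. So
$$
\sum_{i\ne j}W(X_i,X_j)^2-n(n-3)V_n^2\ge0 .
$$
By unbiasedness this difference has mean $2nV^2$, and the claim follows. ∎
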